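\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}

\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Hyp}{\mathsf{H}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Repeated Sequential Detection and Estimation\\ under Arbitrary Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A receiver makes one sequential decision after another, from data whose quality is set by an observed but otherwise arbitrary sequence of gains. Existing schemes achieve optimality for each realization of the gains by forbidding the stopping time to look at the data. We remove this restriction. For every observation model, prior and loss, we construct a scheme that uses no future gains and keeps the average loss per decision below a prescribed level $C$. For every gain sequence, every horizon and every $\delta<1$, its expected throughput is at least $(1-\sqrt{\delta})^2$ times that of any scheme that knows all gains in advance and has average loss at most $\delta C$. For a single decision no guarantee of this kind is possible, however small $\delta$ is. For detection with a simple null, and for Gaussian joint detection and estimation, constant thresholds give a similar guarantee while meeting the constraint in each individual decision.
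\end{abstract}

\section{Introduction}

Let a receiver observe, at times $t=1,2,\ldots$, a gain $h_t$ and a sample
\begin{equation}
y_t=xh_t+w_t,
\label{eq:model}
\end{equation}
where $\{w_t\}$ is white Gaussian noise. The parameter obeys one of the hypotheses
\[
\Hyp_0:~x=0,\qquad\qquad \Hyp_1:~x\sim\varphi,
\]
with $\varphi$ a Gaussian prior. The receiver must decide quickly between them, and must estimate $x$ whenever it chooses $\Hyp_1$. In digital communications $x$ is a symbol and $\{h_t\}$ is a fading channel, which can be measured but is hard to model or predict. When one symbol has been dealt with, the channel passes to the next.

Yilmaz, Moustakides and Wang (2013) asked for a procedure that needs no model for the gains, meets a cost constraint for each of their realizations, and is fastest for each realization. They found one among the stopping times that depend on the gains alone, a restriction used earlier in estimation by Grambsch (1983) and Fellouris (2012). Yilmaz, Li and Wang (2016) extended the solution to general models under the same restriction. The restriction costs an unbounded factor in speed, already in \eqref{eq:model} (see Remark~4). The difficulty in lifting it is that the best data-dependent rule depends on gains that have not yet been seen.

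We ask \emph{whether one procedure, with no model for the gains, can be nearly as fast on every realization as the best unrestricted procedure designed for that realization}. For a single decision the answer is negative in general (Lemma~\ref{lem:single}). Our main result, Theorem~\ref{th:main}, is that for a stream of decisions the answer is positive. It holds for every Bayesian decision problem, at every finite horizon, and with a factor that does not depend on the problem.

The known results for unrestricted stopping times use knowledge or regularity of the future. The theorem of Wald and Wolfowitz (1948) concerns i.i.d.~data. For nonstationary data the optimal thresholds depend on the laws of later samples (Liu and Blostein (1992)). Asymptotic optimality of constant thresholds is known for i.i.d.~models (Lorden (1967), Fellouris and Tartakovsky (2013)) and under strong laws for the log-likelihood ratio (Lai (1981), Tartakovsky (1998)). For joint detection and estimation, Reinhard, Fau\ss{} and Zoubir (2018, 2021) obtain optimal and asymptotically optimal procedures for conditionally i.i.d.~data; Reinhard and Zoubir (2026) survey the subject. Rate guarantees for individual noise sequences appear in feedback coding (Shayevitz and Feder (2009)), where they are asymptotic and refer to an empirical capacity.

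We now describe our setting, which is much wider than \eqref{eq:model}. For $0\le s<t$ let $\cF_{s,t}=\sigma\{y_{s+1},\ldots,y_t\}$. The work on one decision is called a \emph{run}.

\medskip
{\sc Assumptions:} i)~The gains form an arbitrary sequence that is not influenced by the parameter, the noise or the receiver. Given the gains, the law of $(x,y_1,\ldots,y_t)$ is a known function of $h_1,\ldots,h_t$. The variables may take values in any measurable spaces, and the samples may be dependent given $x$. ii)~An action $z$ incurs a loss $\ell(z,x)\ge0$. For all $s<t$ there is an $\cF_{s,t}$-measurable Bayes action, and its posterior expected loss $R_{s,t}$ is finite. iii)~Each run has its own independent copy of $(x,y_1,y_2,\ldots)$. A run that starts at time $s$ and ends at time $t$ sees the samples $y_{s+1},\ldots,y_t$ of its copy. In \eqref{eq:model} this just says that a new $x$ is drawn for each run. iv)~All procedures may use independent auxiliary randomness, which we suppress in the notation.
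\medskip

Unless stated otherwise, $\Pro$ and $\Exp$ are conditional on the gains and include the prior of $x$. A subscript $0$ or $1$ indicates further conditioning on $\Hyp_0$ or $\Hyp_1$. We write $\Exp[X;F]$ for the expectation of $X$ on the event $F$, and $|A|$ for the Lebesgue measure of a set $A$.

The closest work on stopping without a model of the future is that of Ma and Tzamos (2023). They treat a single decision in which the price of each observation is given, and come within a factor $e/(e-1)$ of the smallest sum of sampling cost and loss. Under a constraint on the loss, the price of time is not given: it is a multiplier that depends on the future gains. Our solution obtains such a price from the \emph{time-reversed} problem, where it depends only on the past. Time reversal is familiar from the duality lemma for random walks (Feller (1971), Section XII.2). The matching in Lemma~\ref{lem:stack} is in the spirit of the filling scheme of Chacon and Ornstein (1960), and its accounting resembles that of online caching (Young (2002)). We use no theorem from these works.

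\section{Problem formulation}

A \emph{forward rule from $s$} is a pair $(T,z)$. Here $T\in\{s+1,s+2,\ldots,\infty\}$ is a stopping time of $\{\cF_{s,t}\}_{t>s}$, and the action $z$ is $\cF_{s,t}$-measurable on $\{T=t\}$. The cost of the rule is
\[
\cC(T,z)=\Exp[\ell(z,x);T<\infty].
\]
In joint detection and estimation the action is $z=(d,\hat x)$, a decision and an estimate. The combined cost of Yilmaz, Moustakides and Wang (2013) can be written as
\begin{equation}
\cC=c_0\alpha+c_1\beta+c_e\varepsilon,\qquad
\alpha=\Pro_0(d=1),\quad \beta=\Exp_1[m(x);d=0],\quad \varepsilon=\Exp_1[(\hat x-x)^2;d=1],
\label{eq:combined}
\end{equation}
where $m(x)=1+c_ex^2/c_1$. This is an expected loss for any value of $p=\Pro(\Hyp_0)\in(0,1)$: divide the loss under $\Hyp_0$ by $p$ and the loss under $\Hyp_1$ by $1-p$.

A procedure is \emph{causal} if what it does at time $t$ depends on the gains only through $h_1,\ldots,h_t$. We first show that, in a single run, causal rules cannot compete with rules that know the gains, even if the latter are held to a much stricter constraint.

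\begin{lemma}\label{lem:single}
For all $C>0$, $\delta\in(0,1)$ and integers $K\ge2$, there are a squared-error estimation problem and a finite set of gain sequences with the following property. Let $(T,z)$ be a causal rule from $0$ with cost at most $C$ on each sequence. Then on one of the sequences there is a rule $(T',z')$ with cost $\delta C$ and $\Exp[T]\ge (K/8)\,\Exp[T']$.
\end{lemma}

\begin{proof}
Take an integer $J\ge2/\delta$, and set $\mu_0=0$ and $\mu_k=\sqrt{\delta CK^k}$ for $1\le k\le J$. Let $x=\pm\mu_k$ with probability $K^{-k}/2$ each, for $1\le k\le J$, and let $x=0$ otherwise. The gains take values in $\{0,\ldots,J\}$. We observe $y_t=x$ if $|x|\le\mu_{h_t}$, and $y_t=|x|$ otherwise. For $1\le j\le J$, sequence $j$ has $h_t=k$ when $K^{2k}\le t<K^{2k+2}$ and $k<j$, and $h_t=J$ when $t\ge K^{2j}$.

On sequence $j$, let $T'$ stop at time $1$ with estimate $0$ if $|x|\in\{0,\mu_j\}$, and otherwise wait until the sign is revealed. The cost is $K^{-j}\mu_j^2=\delta C$, and
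\[
\Exp[T']\le\sum_{k=0}^{j-1}K^k+K^{2j}\sum_{k>j}K^{-k}\le4K^{j-1}.
\]
For the causal rule on sequence $J$, put $\pi_k=\Pro(T<K^{2k}\mid |x|=\mu_k)$. Before time $K^{2k}$ nothing is known about the sign of $\pm\mu_k$, so the cost is at least $\delta C\sum_k\pi_k$. Hence $\pi_j\le1/2$ for some $j$. Sequences $j$ and $J$ agree before time $K^{2j}$, so on sequence $j$ we have $\Exp[T]\ge K^{-j}K^{2j}/2=K^j/2$.
\end{proof}

We therefore turn to repeated use. A \emph{scheme} performs runs one at a time, beginning at time $0$ or later. It may start a new run at the instant the previous one ends, or it may stay idle. Let $v_s$ be the probability that a run starts at time $s$. Given that it does, the run follows some forward rule $(T_s,z_s)$ from $s$; earlier runs are independent of the new copy and act only as auxiliary randomness. At most one run is active at any time, so
\begin{equation}
\sum_{s=0}^{t}v_s\Pro(T_s>t)\le1,\qquad t\ge0.
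\label{eq:load}
\end{equation}
Conversely, any numbers $v_s\ge0$ and rules satisfying \eqref{eq:load} define a scheme. Indeed, by induction the receiver is free at time $t$ with probability $q_t=1-\sum_{s<t}v_s\Pro(T_s>t)\ge v_t$, and when free it starts a run with probability $v_t/q_t$.

Up to a horizon $n$, the \emph{throughput} and the \emph{total loss} of the scheme are
\begin{equation}
N_n=\sum_{s=0}^nv_s,\qquad\qquad D_n=\sum_{s=0}^nv_s\,\Exp[\ell(z_s,x);T_s\le n].
\label{eq:ND}
\end{equation}
Thus $N_n$ is the expected number of runs started, which exceeds the expected number of decisions by at most one, and $D_n$ is the expected total loss of these decisions. We seek a causal scheme that satisfies
\begin{equation}
D_n\le CN_n\qquad\text{for every $n$ and every gain sequence},
\label{eq:constraint}
\end{equation}
and has large throughput. It will be compared with all schemes, including those designed with knowledge of $n$ and of the entire gain sequence.

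\section{Near-optimum solution}

We proceed in three steps. First we solve a penalized problem for a fictitious receiver that reads the samples in reverse order. Its value defines a clock that depends only on past gains. Then we construct a causal scheme that starts runs exactly at the pace of this clock. Finally we apply both steps once in each direction of time. The last subsection treats constant thresholds.

\subsection{A clock from the reversed problem}

A \emph{backward rule from $t$} reads $y_t,y_{t-1},\ldots,y_1$ in this order. It is a pair $(S,z)$ with $S\in\{t-1,\ldots,0,-1\}$. For $s\ge0$ the event $\{S=s\}$, and the action on this event, are $\cF_{s,t}$-measurable. The value $S=-1$ means that the data ran out and no action was taken. The cost is $\cC(S,z)=\Exp[\ell(z,x);S\ge0]$.

A \emph{backward scheme} on $\{0,\ldots,n\}$ consists of numbers $u_t\ge0$ and backward rules $(S_t',z_t')$ from $t$, for $0\le t\le n$, such that
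\begin{equation}
\sum_{t=s}^nu_t\Pro(S_t'<s)\le1,\qquad 0\le s\le n.
\label{eq:backload}
\end{equation}
Its throughput is $N'=\sum_tu_t$ and its total loss is $D'=\sum_tu_t\cC(S_t',z_t')$.

These definitions mirror \eqref{eq:load} and \eqref{eq:ND}. To make this precise, call the problem with samples $y_n,\ldots,y_1$ the \emph{reversed problem}. Replace each time $t$ by $n-t$, and identify $\{T>n\}$ with $\{S=-1\}$. Then the schemes of either problem, up to horizon $n$, become the backward schemes of the other, with the same throughput and total loss.

Set $G_{-1}=0$ and define, for $t=0,1,\ldots$,
\begin{equation}
g_t=1-\min_{(S,z)}\left\{\Exp[G_{t-1}-G_S]+\frac{\cC(S,z)}{C}\right\},\qquad G_t=G_{t-1}+g_t,
\label{eq:clock}
\end{equation}
where the minimum is over the backward rules from $t$. In particular $g_0=1$.

\begin{lemma}\label{lem:clock}
The minimum in \eqref{eq:clock} is attained by a rule $(S_t,z_t)$. This rule and the number $g_t$ depend only on $h_1,\ldots,h_t$, and $0\le g_t\le1$. Every backward rule from $t$ satisfies
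\begin{equation}
\Exp[G_t-G_S]+\frac{\cC(S,z)}{C}\ge1,
\label{eq:dual}
\end{equation}
with equality for $(S_t,z_t)$. Every backward scheme on $\{0,\ldots,n\}$ satisfies
\begin{equation}
N'-\frac{D'}{C}\le G_n.
\label{eq:backbound}
\end{equation}
\end{lemma}

\begin{proof}
The minimization is an optimal stopping problem with finitely many stages. Put $J_{-1}=0$ and
\[
J_s=\min\bigl\{R_{s,t}/C,\;g_s+\Exp[J_{s-1}\mid\cF_{s,t}]\bigr\},\qquad 0\le s<t.
\]
By dynamic programming the minimum is $\Exp[J_{t-1}]$. It is attained by stopping at the largest $s$ with $J_s=R_{s,t}/C$, if there is one, and taking the Bayes action. Only the law of $(x,y_1,\ldots,y_t)$ is involved.

Inequality \eqref{eq:dual} and its case of equality restate \eqref{eq:clock}. Suppose that $g_0,\ldots,g_{t-1}\ge0$. Then the minimum is nonnegative, so $g_t\le1$. The rule $(S_{t-1},z_{t-1})$ is also a backward rule from $t$, one that ignores $y_t$, and for it the expression in braces equals $1$. Hence $g_t\ge0$.

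Finally, $\Exp[G_t-G_S]=\sum_{s\le t}g_s\Pro(S<s)$. Apply \eqref{eq:dual} to $(S_t',z_t')$, multiply by $u_t$ and sum over $t$. By \eqref{eq:backload},
\[
N'-\frac{D'}{C}\le\sum_{s=0}^ng_s\sum_{t=s}^nu_t\Pro(S_t'<s)\le G_n.\qedhere
\]
\end{proof}

\subsection{From backward rules to a causal scheme}

A run that started at $s$ can, at each later time $t$, apply $(S_t,z_t)$ to the samples it holds. If $S_t\ge s$, the backward rule reaches a decision within these samples and offers the action $z_t$. Accepting the first offer would be fast enough, but the losses of the successive offers could add up. The next lemma limits the mass of runs that may accept each offer, and gives priority to the most recent runs.

\begin{lemma}\label{lem:stack}
Let $g_t\ge0$ be any numbers, with partial sums $G_t$ and $G_{-1}=0$. Let $(S_t,z_t)$ be backward rules from $t$ with finite costs $r_t$, and assume that
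\begin{equation}
\Exp[G_t-G_{S_t}]+\frac{r_t}{C}\le1\qquad\text{whenever } g_t>0.
\label{eq:primal}
\end{equation}
Then there is a scheme with $N_n=G_n$ and $D_n\le CG_n$ for every $n$. If $g_t$ and $(S_t,z_t)$ depend only on $h_1,\ldots,h_t$, the scheme is causal.
\end{lemma}

\begin{proof}
\emph{Construction.} Call the points of $I_s=(G_{s-1},G_s]$ the \emph{labels} of time $s$. Evaluate all the backward rules on one copy of $(x,y_1,y_2,\ldots)$. We define random sets of labels, beginning with $A_0=I_0$. For $t\ge1$ let
\begin{equation}
\begin{aligned}
E_t&=A_{t-1}\cap(0,G_{S_t}],\\
B_t&=\bigl\{\xi\in E_t:\ |E_t\cap(\xi,\infty)|<\kappa_t\bigr\},\\
A_t&=(A_{t-1}\setminus B_t)\cup I_t.
\end{aligned}
\label{eq:stack}
\end{equation}
We think of the labels in $A_t$ as waiting, of those in $E_t$ as eligible, and of those in $B_t$ as served. All these sets are finite unions of intervals. The set $B_t$ is the uppermost part of $E_t$, and $|B_t|=\min\{|E_t|,\kappa_t\}$.

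The capacity $\kappa_t$ is nonrandom. If $g_t=0$ we take $\kappa_t=0$. Otherwise $\kappa_t$ is the smallest $\kappa\ge0$ such that
\begin{equation}
\Exp\bigl[(|E_t|-\kappa)^+\bigr]\le r_t/C.
\label{eq:kappa}
\end{equation}
The left side is continuous in $\kappa$ and vanishes at $\kappa=G_{t-1}$. So $\kappa_t$ exists, and equality holds in \eqref{eq:kappa} when $\kappa_t>0$. In every case,
\begin{equation}
\kappa_tr_t=C\kappa_t\,\Exp|E_t\setminus B_t|.
\label{eq:slack}
\end{equation}

The scheme starts a run at time $s$ with probability $v_s=g_s$. The run draws a label $\xi$ uniformly from $I_s$. It ends at the time $T_s=t$ for which $\xi\in B_t$, where the sets are computed from its own copy, and it takes the action $z_t$. If there is no such $t$, then $T_s=\infty$.

\emph{This is a forward rule from $s$.} We claim that, for $t\ge s$, the set $A_t\cap(G_{s-1},\infty)$ is determined by $y_{s+1},\ldots,y_t$. For $t=s$ it equals $I_s$. For $t>s$,
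\[
E_t\cap(G_{s-1},\infty)=A_{t-1}\cap\bigl(G_{s-1},G_{\max\{S_t,s-1\}}\bigr],
\]
and $\max\{S_t,s-1\}$ is $\cF_{s,t}$-measurable. Whether a label belongs to $B_t$ depends only on the part of $E_t$ at or above that label. The claim follows by induction, and it shows that the run can tell at time $t$ whether $\xi\in B_t$. If so, then $S_t\ge s$, and the run can also compute $z_t$.

\emph{The runs fit on one receiver.} A label in $A_t$ either exceeds $G_{S_t}$ or belongs to $E_t\setminus B_t$. For $t\ge1$ with $g_t>0$, inequalities \eqref{eq:primal} and \eqref{eq:kappa} therefore give
\begin{equation}
\sum_{s=0}^tg_s\Pro(T_s>t)=\Exp|A_t|\le\Exp[G_t-G_{S_t}]+\frac{r_t}{C}\le1.
\label{eq:fit}
\end{equation}
Also $|A_0|=g_0\le1$, and $A_t=A_{t-1}$ when $g_t=0$. Thus $\Exp|A_t|\le1$ for all $t$, which is \eqref{eq:load}. So the scheme exists, and $N_n=G_n$. Under the last hypothesis of the lemma, $g_t$, $\kappa_t$ and the probability of being free at time $t$ depend only on $h_1,\ldots,h_t$. The scheme is then causal.

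\emph{The total loss.} The set $B_t$ is empty when $S_t=-1$, and $|B_t|\le\kappa_t$ always. Integrating over the labels and using \eqref{eq:slack},
\begin{equation}
D_n=\sum_{t=1}^n\Exp\bigl[|B_t|\,\ell(z_t,x);S_t\ge0\bigr]\le\sum_{t=1}^n\kappa_tr_t=C\sum_{t=1}^n\kappa_t\,\Exp|E_t\setminus B_t|.
\label{eq:loss}
\end{equation}
We next show that, on every sample path and for every label $\xi$,
\begin{equation}
\sum_{t=1}^n\kappa_t\ind{\xi\in E_t\setminus B_t}\le\sum_{t=0}^ng_t\ind{\xi\in A_t}.
\label{eq:pathwise}
\end{equation}
Let $\xi\in I_s$, and let $t^*$ be the last $t\le n$ with $\xi\in E_t\setminus B_t$; if there is none, the left side is zero. At each such $t$, the set $B_t$ has measure exactly $\kappa_t$ and lies above $\xi$. These sets are disjoint, because a label is served at most once, and they are contained in $(G_{s-1},G_{t^*}]$. So the left side of \eqref{eq:pathwise} is at most $g_s+\cdots+g_{t^*}$. Since $\xi\in A_t$ for $s\le t\le t^*$, this proves \eqref{eq:pathwise}.

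Integrate \eqref{eq:pathwise} over $\xi$, take expectations and substitute in \eqref{eq:loss}. We obtain
\[
D_n\le C\sum_{t=0}^ng_t\,\Exp|A_t|\le CG_n.\qedhere
\]
\end{proof}

\subsection{Comparison with schemes that know the gains}

The clock \eqref{eq:clock} and its minimizing rules satisfy \eqref{eq:primal} with equality. Lemma~\ref{lem:stack} turns them into a causal scheme whose only design parameter is $C$. We write $\N_n$ and $\D_n$ for its throughput and total loss.

\begin{theorem}\label{th:main}
Under Assumptions i)--iv), the following holds for every gain sequence and every horizon $n$. The causal scheme satisfies $\D_n\le C\N_n$. Every scheme, causal or not, satisfies
\begin{equation}
\sqrt{N_n}\le\sqrt{\N_n}+\sqrt{D_n/C}.
\label{eq:main}
\end{equation}
In particular, if $D_n\le\delta CN_n$ with $0\le\delta<1$, then
\begin{equation}
\N_n\ge(1-\sqrt\delta)^2N_n.
\label{eq:ratio}
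\end{equation}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:stack} gives $\N_n=G_n$ and $\D_n\le C\N_n$. Now fix the gains, the horizon, a competing scheme and a number $c\in(0,C)$.

The competitor is a backward scheme for the reversed problem. Let $\tilde G$ be the clock \eqref{eq:clock} of the reversed problem, with $c$ in place of $C$. By Lemma~\ref{lem:clock},
\[
\tilde G_n\ge N_n-D_n/c.
\]
By Lemma~\ref{lem:stack}, the reversed problem has a scheme with throughput $\tilde G_n$ and total loss at most $c\tilde G_n$. That scheme is a backward scheme for the original problem. A second application of Lemma~\ref{lem:clock} gives
\begin{equation}
\N_n=G_n\ge\Bigl(1-\frac cC\Bigr)\tilde G_n\ge\Bigl(1-\frac cC\Bigr)\Bigl(N_n-\frac{D_n}{c}\Bigr).
\label{eq:chain}
\end{equation}
If $0<D_n<CN_n$, choose $c=\sqrt{CD_n/N_n}$; the right side becomes $(\sqrt{N_n}-\sqrt{D_n/C})^2$. If $D_n=0$, let $c\to0$. If $D_n\ge CN_n$, then \eqref{eq:main} is trivial.
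\end{proof}

{\sc Remark 1:} If the gains are random, with any law, Minkowski's inequality shows that \eqref{eq:main} remains true when $N_n$, $\N_n$ and $D_n$ are averaged over them. So the competitor need meet its constraint only on average over the gains. Suppose in particular that the pairs $(y_t,h_t)$ are i.i.d.~given $x$, and take any rule with unconditional cost at most $\delta C$ and mean sample size $\bar T$. By Wald's identity, repeating this rule gives a mean throughput of at least $(n+1)/\bar T$. Our scheme therefore has a mean throughput of at least $(1-\sqrt\delta)^2(n+1)/\bar T$, without knowing the law of the gains. This connects throughput with the classical criterion of expected sample size.

\medskip
{\sc Remark 2:} Any universal factor in \eqref{eq:ratio} must tend to zero as $\delta\to1$. To see this, let $K$ be even. Let $x_1,\ldots,x_{K+1}$ be independent centered Gaussian variables such that $x_{k+1}+\cdots+x_{K+1}$ has variance $C(1+K^{-k})$ for $0\le k\le K$. The task is to estimate $x_1+\cdots+x_{K+1}$ in squared error. There are $K$ consecutive phases, and phase $k$ consists of $K^k$ samples equal to $(x_1,\ldots,x_k)$.

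Let $n_k$ be the expected number of runs that end in phase $k$. At the end of the last phase, \eqref{eq:constraint} gives $\sum_kn_k(1+K^{-k})\le1+\sum_kn_k$. Hence $n_j\le K^{j-1}$ for some $j$, and the throughput at the end of phase $j$ is at most $\sum_{k=0}^{j-1}K^k+K^{j-1}\le3K^{j-1}$. A competitor can make $K^j/2$ runs of one sample each in phase $j$, and then start one more. At the end of that phase it has $D_n\le\delta CN_n$ with $\delta=1-1/(K^K+2)$. The ratio of the two throughputs is at most $6/K$.

\medskip
{\sc Remark 3:} The optimal stopping problems in \eqref{eq:clock} can be avoided, at the price of the factor $(1-\delta^{1/3})^3$ for a preassigned $\delta\in(0,1)$. We borrow from Ma and Tzamos (2023) the idea of stopping at a rate inversely proportional to the posterior loss. Put $c=\delta^{1/3}C$. Given $\hat g_0,\ldots,\hat g_{t-1}$, with partial sums $\hat G_s$, let the backward rule $\hat S_t$, on reaching $s$, stop and take the Bayes action with probability
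\[
\pi_s=\frac{c\hat g_s}{c\hat g_s+R_{s,t}}\qquad(0/0=1).
\]
Set $M_t=\Exp[\hat G_{t-1}-\hat G_{\hat S_t}]$ and $\hat g_t=(1-M_t)^+$. Since $\pi_sR_{s,t}=c\hat g_s(1-\pi_s)$, every backward rule $(S,z)$ from $t$ satisfies
\[
c\,\Exp\bigl[(\hat G_S-\hat G_{\hat S_t})^+\bigr]=\Exp\bigl[R_{\hat S_t,t};\,0\le\hat S_t\le S\bigr]\le\cC(S,z).
\]
The inequality holds because $z$ is an available action at every $s\le S$. It follows that $\Exp[\hat G_t-\hat G_S]+\cC(S,z)/c\ge\hat g_t+M_t\ge1$. This is \eqref{eq:dual} at level $c$, so the proof of Theorem~\ref{th:main} gives $\hat G_n\ge(1-\delta^{1/3})^2N_n$ whenever $D_n\le\delta CN_n$. The choice $S=t-1$ shows that $\hat S_t$ has cost $cM_t$. Hence $g_t=(1-c/C)\hat g_t$ and $\hat S_t$ satisfy \eqref{eq:primal}, and Lemma~\ref{lem:stack} gives the stated factor.

\medskip
{\sc Remark 4:} The rule of Yilmaz, Moustakides and Wang (2013), used repeatedly, satisfies no bound like \eqref{eq:ratio}. Take \eqref{eq:model} with $h_t\equiv1$, unit noise variance and $c_0,c_1>0$. Let $C\to0$ and put $\lambda=\log(1/C)$. Their rule has a fixed sample size $k$. By the Neyman--Pearson lemma, a test with $\alpha\le C/c_0$ has power at most $1/2$ when $|x|\le\sqrt{\lambda/k}$ and $C$ is small. So $\beta\le C/c_1$ forces $k$ to be at least of order $C^{-2}\lambda$.

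Now consider a test with two stages, based on the sample mean $\bar y$. After $\lceil2C^{-2}\log\lambda\rceil$ samples, it chooses $\Hyp_0$ if $|\bar y|\le C$ and $\Hyp_1$ if $|\bar y|\ge C\sqrt\lambda$. Otherwise it continues to $\lceil2C^{-2}\lambda\rceil$ samples, and chooses $\Hyp_0$ exactly when $|\bar y|\le C$. The estimate is the posterior mean. By Gaussian tail bounds, and because $m(x)\varphi(dx)$ has a bounded density, the cost is $O(C)$ and the second stage has probability $O(1/\lambda)$. Rescaling $C$, we obtain for each fixed $\delta$ a rule with cost at most $\delta C$ and mean sample size $O(C^{-2}\log\lambda)=o(k)$.

\subsection{Constant thresholds}

The scheme of Theorem~\ref{th:main} may be hard to compute, and it controls the loss on average over the runs. For \eqref{eq:model}, and for detection problems with a simple null, a much simpler scheme controls the cost of each run. In this subsection the cost is \eqref{eq:combined} with $c_0,c_1>0$, and we assume the following.
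\begin{itemize}
\item[a)] $p=\Pro(\Hyp_0)\in[1/2,1)$.
\item[b)] Given $x$, the samples are independent, and $y_t$ has a density $f_t(\cdot\mid x)$ with respect to its law under $\Hyp_0$.
\item[c)] Either $c_e=0$, or the variance $\Sigma_{s,t}$ of $x$ given $\Hyp_1$ and $\cF_{s,t}$ is a function of the gains alone.
\end{itemize}
Conditions b) and c) hold for \eqref{eq:model}. When $c_e=0$ the prior $\varphi$ is arbitrary, and we put $\Sigma_{s,t}=0$ and omit all terms containing $\varepsilon$. Being nonrandom, $\Sigma_{s,t}$ cannot increase when more samples are included. Define
\[
L_{s,t}=\int\prod_{j=s+1}^tf_j(y_j\mid x)\,\varphi(dx),\qquad
\Lambda_{s,t}=\int m(x)\prod_{j=s+1}^tf_j(y_j\mid x)\,\varphi(dx),
\]
so that $L_{s,t}\le\Lambda_{s,t}$. Let $a=C/(3c_0)$, $b=C/(3c_1)$ and $\eta=C/(3c_e)$. We take $C$ small enough that
\begin{equation}
a\le\frac13,\qquad b\le\frac19,\qquad b\Bigl(3+\log\frac1{ab}\Bigr)\le\frac13.
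\label{eq:small}
\end{equation}
The three left sides increase with $C$ in this range, so \eqref{eq:small} also holds at every smaller level.

The \emph{threshold scheme at level $C$} never idles. A run that starts at $s$ ends at
\begin{equation}
\T_s=\inf\bigl\{t>s:\ \Lambda_{s,t}\le b,\ \text{ or }\ L_{s,t}\ge1/a\text{ and }\Sigma_{s,t}\le\eta\bigr\}.
\label{eq:threshold}
\end{equation}
In the first case it chooses $\Hyp_0$. In the second it chooses $\Hyp_1$ and reports the posterior mean under $\Hyp_1$. For $c_e=0$ this is the weighted sequential probability ratio test of Wald (1947). By change of measure, $\alpha\le a\Pro_1(d=1)\le a$ and $\beta=\Exp_0[\Lambda_{s,\T_s};d=0]\le b$, and clearly $\varepsilon\le\eta$. So each run has cost at most $C$, whatever the gains. We write $\N_n^*$ for the throughput of this scheme.

\begin{lemma}\label{lem:threshold}
Assume a)--c) and \eqref{eq:small}. If every rule of a backward scheme on $\{0,\ldots,n\}$ has cost at most $\delta C$, then $\N_n^*\ge(1-4\delta)N'$.
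\end{lemma}

\begin{proof}
Let $v_s$ be the starting probabilities of the threshold scheme. Fix $t$ and a backward rule $(S,d,\hat x)$ from $t$ with cost at most $\delta C$. Its components in \eqref{eq:combined} satisfy
\begin{equation}
\alpha/a+\beta/b+\varepsilon/\eta\le3\delta.
\label{eq:budget}
\end{equation}
Evaluating $S$ and the $\T_s$ on the same copy, we shall prove that
\begin{equation}
\Delta=\sum_{s<t}v_s\Pro(\T_s>t,\,S\ge s)\le4\delta.
\label{eq:Delta}
\end{equation}
This implies the lemma. Indeed, the threshold scheme satisfies \eqref{eq:load} with equality, so \eqref{eq:Delta} gives $\sum_{s\le t}v_s\Pro(S<s)\ge1-4\delta$. Apply this to $S=S_t'$, multiply by $u_t$ and sum over $t$. By \eqref{eq:backload}, the left side becomes at most $\sum_{s\le n}v_s=\N_n^*$.

For $s<t$, on $\{\T_s>t\}$ we have $\Lambda_{s,t}>b$, and either $L_{s,t}<1/a$ or $\Sigma_{s,t}>\eta$. Define the $\cF_{s,t}$-measurable variables
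\[
Y_s=\bigl(1+\min\{\Lambda_{s,t},1/a\}\bigr)\ind{S\ge s,\ \Lambda_{s,t}>b}.
\]
We change measure from $\Pro_1$ to $\Pro_0$ on $\{L_{s,t}<1/a\}$ and use $1-p\le p$. This gives
\begin{equation}
\Delta\le p\sum_{s<t}v_s\Exp_0[Y_s;\T_s>t]+(1-p)\sum_{s<t:\ \Sigma_{s,t}>\eta}v_s\Pro_1(S\ge s).
\label{eq:split}
\end{equation}

Consider the first term. By b), we may let all runs under $\Hyp_0$ read their samples from one sequence $y^0$ with the null law, because they use disjoint stretches of it. Let $F_s$ be the event that a run under $\Hyp_0$ starts at $s$. It has probability $pv_s$ and is independent of $y^0_{s+1},y^0_{s+2},\ldots$. Only one run is active at time $t$, so the events $F_s\cap\{\T_s(y^0)>t\}$ are disjoint. The first term of \eqref{eq:split} therefore equals
\[
\Exp\Bigl[\sum_{s<t}Y_s(y^0)\,\mathbf{1}_{F_s}\ind{\T_s(y^0)>t}\Bigr]\le\Exp_0\Bigl[\max_{s<t}Y_s\Bigr].
\]
For $l>0$, let $S^*$ be the largest $s$ with $0\le s\le S$ and $\Lambda_{s,t}>l$, if there is one. The event $\{d=0,S^*=s\}$ belongs to $\cF_{s,t}$, so $l\,\Pro_0(d=0,S^*=s)\le\Exp_1[m(x);d=0,S^*=s]$. Summing over $s$,
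\[
\Pro_0\Bigl(d=0,\ \max_{0\le s\le S}\Lambda_{s,t}>l\Bigr)\le\frac\beta l.
\]
We use this bound on $\{d=0\}$, and the bound $Y_s\le1+1/a$ on $\{d=1\}$. Then
\begin{equation}
\Exp_0\Bigl[\max_{s<t}Y_s\Bigr]\le\alpha\Bigl(1+\frac1a\Bigr)+\frac\beta b+\int_0^{1/a}\frac{\beta\,dl}{\max\{l,b\}}
=\alpha\Bigl(1+\frac1a\Bigr)+\frac\beta b+\beta\Bigl(1+\log\frac1{ab}\Bigr).
\label{eq:first}
\end{equation}

For the second term, let $\Sigma_{s,t}>\eta$. On $\{S\ge s\}$ we have $\Sigma_{S,t}>\eta$. Since $\varepsilon\ge\Exp_1[\Sigma_{S,t};d=1]$ and $\Pro_1(d=0)\le\beta$, we obtain $\Pro_1(S\ge s)\le\beta+\varepsilon/\eta$. Moreover, a run of the threshold scheme that starts at $s$ can end by time $t$ only by choosing $\Hyp_0$. Hence $\Pro(\T_s>t)\ge(1-p)(1-b)$. By \eqref{eq:load}, the second term of \eqref{eq:split} is at most
\begin{equation}
\frac{\beta+\varepsilon/\eta}{1-b}.
\label{eq:second}
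\end{equation}
By \eqref{eq:small}, each of $\alpha/a$, $\beta/b$ and $\varepsilon/\eta$ has coefficient at most $4/3$ in the sum of \eqref{eq:first} and \eqref{eq:second}. Together with \eqref{eq:budget}, this proves \eqref{eq:Delta}.
\end{proof}

\begin{theorem}\label{th:threshold}
Assume a)--c) and \eqref{eq:small}, and let $0<\delta\le1/16$. For every gain sequence, each run of the threshold scheme has cost at most $C$. For every horizon $n$ and every scheme, causal or not, whose rules all have cost at most $\delta C$,
\[
\N_n^*\ge(1-4\sqrt\delta)^2N_n.
\]
\end{theorem}

\begin{proof}
The cost was bounded after \eqref{eq:threshold}. The reversed problem also satisfies a)--c), and the competitor is a backward scheme for it. Let $N'$ be the throughput of the threshold scheme at level $\sqrt\delta\,C$ for the reversed problem. Lemma~\ref{lem:threshold} gives $N'\ge(1-4\sqrt\delta)N_n$. That scheme is a backward scheme for the original problem, and its rules have cost at most $\sqrt\delta\,C$. A second application of Lemma~\ref{lem:threshold} gives $\N_n^*\ge(1-4\sqrt\delta)N'$.
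\end{proof}

{\sc Remark 5:} For nonstationary data, the optimal thresholds depend on the future gains. Theorem~\ref{th:threshold} shows that in repeated use they can be replaced by constants, with a loss that is bounded uniformly over all gain sequences. The statement includes Wald's test of two simple hypotheses with arbitrary independent, non-identically distributed observations, and it requires no law of large numbers for the likelihood ratio.

\medskip
{\sc Remark 6:} Two questions remain open. We do not know whether $(1-\sqrt\delta)^2$ is the best universal factor in Theorem~\ref{th:main}; Remark~2 shows only that the best factor vanishes as $\delta\to1$. We also do not know whether the constraint can be enforced on each individual run, as in Theorem~\ref{th:threshold}, in the full generality of Theorem~\ref{th:main}.

\end{document}
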